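# A Short Proof of the Mean-Field Theory of Coupled Neuronal-Synaptic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark and Abbott reduced a random recurrent network with ongoing Hebbian plasticity to a single neuron driven by a self-consistent Gaussian field and by its own past. We give a short proof of this dynamical mean-field theory. The single-site equation is the network equation itself, posed in a Hilbert space, with the random matrix replaced by a multiple of an isometry. Orthonormalizing samples of one fixed basis produces an exactly Gaussian matrix that imitates this operator, and Grönwall's inequality finishes the argument. The proof needs no time discretization, no nondegeneracy of the covariance, and no derivative of the nonlinearity. It holds for all values of the model parameters. Because the matrix is built without reference to the dynamics, the two-replica equations for freezable chaos follow as well.

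## I. Introduction

When synapses change as quickly as neurons do, a circuit of $N$ neurons has $N+N^2$ dynamic variables. Clark and Abbott [1] studied this situation by adding Hebbian plasticity to the random network of Sompolinsky, Crisanti, and Sommers [2]. Their paper states no formal theorems. We take as its main result the dynamical mean-field theory (DMFT), Eqs. (6)–(8) of [1], which underlies their phase diagram, supplies the averages in their Jacobian calculation, and extends to their theory of freezable chaos. They obtain it by formally replacing the random input to a neuron with a Gaussian field. The difficulty in justifying this step is that the activity depends on the same matrix that multiplies it.

Several methods overcome this difficulty in related models. Networks with dynamical noise can be treated by a change of measure [3,4] (see [5] for a survey), but the present model has no noise. For deterministic flows, the standard route discretizes time, analyzes the discrete system, and then shows that the discrete mean-field equations converge as the step vanishes [6]. The discrete analysis typically uses Bolthausen's inductive Gaussian conditioning [7,8]. Recent alternatives are a rigorous cavity method [9] and a Gaussian interpolation that controls response functions through higher derivatives [10].

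The closest argument to ours, and the simplest we know, is that of Reeves [11]. He couples a discrete-time iteration to a Gaussian comparison process by orthonormalizing vectors along the comparison trajectory. His bounds require a positive definite covariance across time steps and depend on its condition number, which diverges when a smooth trajectory is sampled ever more finely.

Here, we orthonormalize a *fixed basis of functions of the single-site randomness* instead of a trajectory. The limiting Gram matrix is then the identity, and time plays no part in the construction. The dynamics enter only through a Lipschitz bound.

The other ingredients are borrowed. Revealing a Gaussian matrix along adaptively chosen directions is the idea behind [7,11,12]. Comparing an interacting system with independent copies of its limit is Sznitman's method [13]. Representing wide Gaussian layers by operators on a Hilbert space is established in learning theory [14–16]. Operator representations and coupling bounds in that setting are also the subject of [17], with which we have not made a detailed comparison.

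## II. Model

The network of [1] is

$$
(1+\partial_t)x_i=\sum_j (J_{ij}+A_{ij})\phi_j,\qquad
(1+p\,\partial_t)A_{ij}=\frac kN\phi_i\phi_j, \tag{1}
$$

where $\phi_i=\phi(x_i)$ and the $J_{ij}\sim\mathcal N(0,g^2/N)$ are independent. The parameters $g,p>0$ and $k\in\mathbb R$ are arbitrary. In [1], $\phi=\tanh$. We use only that $|\phi|\le1$ and that $\phi$ is 1-Lipschitz.

The initial states $x_i(0)$ are independent of each other and of $J$, with a common law $\mu$ of finite second moment. We take $A(0)=0$; Appendix A relaxes this. Integrating out the synapses gives

$$
(1+\partial_t)x_i(t)=\sum_jJ_{ij}\phi_j(t)+\int_0^t G(t,s)\,C_N(t,s)\,\phi_i(s)\,ds, \tag{2}
$$

where $C_N(t,s)=N^{-1}\sum_j\phi_j(t)\phi_j(s)$ and $G(t,s)=(k/p)e^{-(t-s)/p}$.

To include halted plasticity, we allow any measurable kernel $G$ with

$$
\kappa=\sup_t\int_0^t|G(t,s)|\,ds<\infty .
$$

Differential equations are understood in integrated form.

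## III. Main result

A solution of the DMFT is a pair of continuous real processes $(y,\eta)$ such that $y(0)\sim\mu$, the field $\eta$ is centered Gaussian and independent of $y(0)$, and

$$
(1+\partial_t)y(t)=\eta(t)+\int_0^tG(t,s)\,C(t,s)\,\phi(y(s))\,ds, \tag{3a}
$$

$$
\mathbb E\,\eta(t)\eta(s)=g^2C(t,s),\qquad C(t,s)=\mathbb E\,\phi(y(t))\phi(y(s)). \tag{3b}
$$

**Theorem.** *Equations (3) have a solution, unique in law. For each $N$, the network and $N$ independent copies $(y_i,\eta_i)$ of this solution can be realized on one probability space so that, for all fixed $T,t\ge0$,*

$$
\frac1N\sum_i\sup_{s\le T}|x_i(s)-y_i(s)|^2\to0,\qquad
\frac1N\sum_i\Big|\sum_jJ_{ij}\phi_j(t)-\eta_i(t)\Big|^2\to0 \tag{4}
$$

*in probability as $N\to\infty$. Consequently, $C_N(t,s)\to C(t,s)$ in probability, $\mathbb E\,\phi_i(t)\phi_i(s)\to C(t,s)$, and any fixed number of neurons converge in law to independent copies of $y$.*

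Sections IV and V prove existence and convergence. Uniqueness is not needed for convergence and is proved in Appendix B. Clark and Abbott additionally assume stationarity in time. Under that assumption, Secs. VI and VII recover their one- and two-replica equations exactly.

Beyond elementary analysis and probability, we use two standard facts.

* **Norm bound** [18]. The event $\mathcal E=\{\|J\|\le3g\}$, where $\|J\|$ is the operator norm, has probability at least $1-e^{-N/2}$.
* **Kolmogorov's criterion** [19]. Real processes with $\mathbb E X(t)^2\le c$ and $\mathbb E|X(t)-X(s)|^2\le c|t-s|^2$ have continuous versions. For fixed $c$, their laws are tight in the topology of locally uniform convergence.

## IV. Dynamical mean-field theory

### A. One equation for the network and the single site

Let $H$ be the real $L^2$ space of a probability measure, with inner product $(\cdot,\cdot)$, and let $B$ be a bounded operator on $H$. For a continuous path $x$ in $H$, define

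$$
V_B[x](t)=-x(t)+B\phi(x(t))+\int_0^tG(t,s)\,\big(\phi(x(t)),\phi(x(s))\big)\,\phi(x(s))\,ds,
$$

with $\phi$ applied pointwise. Equation (2) is $\dot{\mathbf x}=V_J[\mathbf x]$ on $\mathbb R^N$ with inner product $\mathbf u\cdot\mathbf v/N$. We denote the corresponding norm by $\|\cdot\|_N$.

**Lemma 1.** *The equation $\dot x=V_B[x]$ has a unique global solution for each $x(0)\in H$. If $\dot y=V_B[y]+r$ and $y(0)=x(0)$, then*

$$
\int_0^T\|\dot x-\dot y\|\,dt\le e^{LT}\int_0^T\|r\|\,dt,\qquad L=1+\|B\|+3\kappa .
$$

*Proof.* The map $\phi$ is 1-Lipschitz from $H$ into its unit ball. Changing the three factors of the memory term one at a time gives

$$
\|V_B[x](t)-V_B[y](t)\|\le L\sup_{s\le t}\|x(s)-y(s)\|. \tag{5}
$$

Picard iteration then gives existence and uniqueness. By Eq. (5), the function $d(t)=\int_0^t\|\dot x-\dot y\|$ satisfies $d(t)\le L\int_0^td+\int_0^T\|r\|$ for $t\le T$. Apply Grönwall's inequality. ∎

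### B. Solution of the single-site problem

Let $\omega=(\xi,z_1,z_2,\dots)$ have independent coordinates, with $\xi\sim\mu$ and $z_a\sim\mathcal N(0,1)$. From now on, $H$ is the space of square-integrable functions of $\omega$. It has an orthonormal basis $e_1,e_2,\dots$ such that

$$
e_a\ \text{ depends only on }\ \xi,z_1,\dots,z_{a-1}. \tag{6}
$$

To obtain one, take an orthonormal basis of $L^2(\mu)$ containing $1$, and list the products of its elements with normalized Hermite polynomials in finitely many $z_b$. Let $e_a$ be the first unused item that involves no $z_b$ with $b\ge a$. Such an item exists, since the constant qualifies for $a=1$ and infinitely many items qualify for $a\ge2$. Every item is eventually chosen, because it eventually qualifies and has finitely many predecessors.

Define the operator

$$
\mathcal Jf=g\sum_a(e_a,f)\,z_a .
$$

The variables $\mathcal Jf$, $f\in H$, are centered, jointly Gaussian, and independent of $\xi$. Moreover,

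$$
\mathbb E\,(\mathcal Jf)(\mathcal Jh)=g^2\,\mathbb E fh. \tag{7}
$$

Use Lemma 1 to solve $\dot y=V_{\mathcal J}[y]$ with $y(0)=\xi$, and set $\eta(t)=\mathcal J\phi(y(t))$. The inner product of $H$ is an expectation, so this equation is Eq. (3a), and Eq. (7) gives Eq. (3b).

For continuity of paths, variation of constants gives $\|y(t)\|\le\|\xi\|+g+\kappa$, and $\|\eta(t)\|\le g$. Hence, with $c=\|\xi\|+2g+2\kappa$,

$$
\|y(t)-y(s)\|\le c|t-s|,\qquad\|\eta(t)-\eta(s)\|\le gc|t-s|. \tag{8}
$$

Kolmogorov's criterion provides continuous versions. By Fubini's theorem and continuity, they satisfy Eq. (3a) for all $t$ almost surely. This proves existence.

## V. High-dimensional analysis

### A. Construction of the connectivity

Give each neuron an independent copy $\omega_i$ of $\omega$. For $f\in H$, define the sample vector

$$
Sf=(f(\omega_1),\dots,f(\omega_N)).
$$

Sampling is linear, commutes with $\phi$, and satisfies $\mathbb E\|Sf\|_N^2=\|f\|^2$. We now build $J$ so that $JS\approx S\mathcal J$.

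**Lemma 2.** *There is a matrix $J=J(\omega_1,\dots,\omega_N)$ with independent $\mathcal N(0,g^2/N)$ entries, independent of $S\xi$, such that for every $f\in H$,*

$$
\Delta_N(f):=\mathbb E\big[1_{\mathcal E}\,\|JSf-S\mathcal Jf\|_N\big]\to0 .
$$

*Proof.* Apply Gram–Schmidt to $Se_1,\dots,Se_N$ in the inner product $\mathbf u\cdot\mathbf v/N$, obtaining an orthonormal basis $\mathbf u_1,\dots,\mathbf u_N$. If $Se_a$ lies in the span of $\mathbf u_1,\dots,\mathbf u_{a-1}$, use instead the first coordinate vector outside that span. Define $J$ by

$$
J\mathbf u_a=g\,Sz_a,\qquad\text{that is,}\qquad J=\frac gN\sum_{a=1}^N(Sz_a)\,\mathbf u_a^{T}. \tag{9}
$$

*Law of $J$.* Let $\mathcal F_a=\sigma(S\xi,Sz_1,\dots,Sz_a)$. By Eq. (6), $\mathbf u_a$ is $\mathcal F_{a-1}$-measurable, whereas $Sz_a$ is a standard Gaussian vector independent of $\mathcal F_{a-1}$. For a deterministic real matrix $M$, write

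$$
\operatorname{tr}(M^TJ)=\sum_{a=1}^NX_a,\qquad X_a=\frac gN\,(Sz_a)\cdot M\mathbf u_a .
$$

Given $\mathcal F_{a-1}$, the variable $X_a$ is centered Gaussian with variance $\sigma_a^2=g^2|M\mathbf u_a|^2/N^2$, where $|\cdot|$ is the Euclidean norm. Since the $\mathbf u_a/\sqrt N$ form a Euclidean orthonormal basis, the sum $\sum_a\sigma_a^2=g^2\|M\|_F^2/N$ is deterministic.

Each factor $e^{iX_a+\sigma_a^2/2}$ is bounded and has conditional mean one. Averaging their product successively over $a=N,\dots,1$ therefore gives

$$
\mathbb E\big[e^{i\operatorname{tr}(M^TJ)}\,\big|\,S\xi\big]=e^{-g^2\|M\|_F^2/(2N)} .
$$

This proves both the stated law and the independence.

*Approximation.* Fix $a$. By the law of large numbers, the Gram matrix of $Se_1,\dots,Se_a$ tends to the identity in probability. The Gram–Schmidt coefficients are continuous functions of the Gram matrix near the identity, so $\|Se_a-\mathbf u_a\|_N\to0$ in probability. Its second moment is at most $4$, so it also tends to zero in mean. For $N\ge a$, Eq. (9) says that $S\mathcal Je_a=J\mathbf u_a$. Thus

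$$
\Delta_N(e_a)\le3g\,\mathbb E\|Se_a-\mathbf u_a\|_N\to0 .
$$

Finally, $\Delta_N$ is a seminorm with $\Delta_N(f)\le4g\|f\|$ for every $N$. Convergence therefore extends from the basis to its linear span, and then to the closure $H$. ∎

### B. Comparison of trajectories

Run the network with this $J$ and with $\mathbf x(0)=S\xi$. By Lemma 2, it has exactly the law specified in Sec. II.

Put $\mathbf y(t)=Sy(t)$ and $\boldsymbol\eta(t)=S\eta(t)$. Their coordinates are independent copies of $(y,\eta)$. Write $f_t=\phi(y(t))$ and $\hat C(t,s)=Sf_t\cdot Sf_s/N$. Equation (3a) says that $\dot{\mathbf y}=V_J[\mathbf y]+\mathbf r$, where

$$
\mathbf r(t)=\big(S\mathcal Jf_t-JSf_t\big)+\int_0^tG(t,s)\,\big[C(t,s)-\hat C(t,s)\big]\,Sf_s\,ds .
$$

Here $\hat C(t,s)$ is an average of $N$ independent variables in $[-1,1]$ with mean $C(t,s)$, so $\mathbb E|\hat C-C|\le N^{-1/2}$. Lemma 1 gives

$$
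\mathbb E\Big[1_{\mathcal E}\int_0^T\|\dot{\mathbf x}-\dot{\mathbf y}\|_N\,dt\Big]
\le e^{(1+3g+3\kappa)T}\Big[\int_0^T\Delta_N(f_t)\,dt+\frac{\kappa T}{\sqrt N}\Big]. \tag{10}
$$

The right side tends to zero by Lemma 2 and dominated convergence, since $\Delta_N(f_t)\le4g$. By Minkowski's inequality,

$$
\Big(\frac1N\sum_i\sup_{s\le T}|x_i(s)-y_i(s)|^2\Big)^{1/2}\le\int_0^T\|\dot{\mathbf x}-\dot{\mathbf y}\|_N\,dt .
$$

As $\mathbb P(\mathcal E)\to1$, this proves the first limit in Eq. (4). The second follows from

$$
\|J\phi(\mathbf x(t))-\boldsymbol\eta(t)\|_N\le\|J\|\,\|\mathbf x(t)-\mathbf y(t)\|_N+\|JSf_t-S\mathcal Jf_t\|_N .
$$

For the remaining claims, the first limit implies $C_N-\hat C\to0$, so $C_N\to C$ in probability. The neurons are exchangeable and $|C_N|\le1$, so $\mathbb E\,\phi_i(t)\phi_i(s)=\mathbb E\,C_N(t,s)\to C(t,s)$. Finally, choose $m$ distinct indices uniformly at random. The selected $x$ paths have the law of $(x_1,\dots,x_m)$, the selected $y$ paths are independent copies of $y$, and their differences vanish in probability by Eq. (4). ∎

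## VI. Stationary states

Return to $G(t,s)=(k/p)e^{-(t-s)/p}$. The limit $N\to\infty$ must precede the long-time limit, since [1] reports that finite networks can eventually leave their chaotic states. We express the stationarity assumption of [1] as

$$
C(t_0+t,t_0+s)\to C(t-s)\quad\text{as }t_0\to\infty,\ \text{for all }t,s. \tag{11}
$$

**Corollary.** *Under Eq. (11), the shifted processes $(y,\eta)(t_0+\cdot)$ have subsequential limits in law. In every limit, $\eta$ is centered Gaussian and, on the whole real line,*

$$
(1+\partial_t)y(t)=\eta(t)+\frac kp\int_{-\infty}^te^{-(t-s)/p}\,C(t-s)\,\phi(y(s))\,ds, \tag{12a}
$$

$$
\mathbb E\,\eta(t)\eta(t+\tau)=g^2C(\tau),\qquad C(\tau)=\mathbb E\,\phi(y(t))\phi(y(t+\tau)). \tag{12b}
$$

*There is also a jointly stationary solution with the same $C$.*

These are Eqs. (6)–(8) of [1].

*Proof.* Extend the paths as constants to negative times. The bounds of Sec. IV B are uniform in time, so Kolmogorov's criterion gives tightness. Gaussianity and Eq. (12b) pass to any limit by Eq. (11) and the boundedness of $\phi$.

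Integrate the difference of the two sides of Eq. (12a) over an interval with rational endpoints. By dominated convergence, the result is a continuous functional of the paths. On the shifted paths, Eq. (3a) bounds its absolute value, for large $t_0$, by the integral over that interval of

$$
\frac{|k|}p\int_{-\infty}^te^{-(t-s)/p}\,\big|1_{s\ge-t_0}\,C(t_0+t,t_0+s)-C(t-s)\big|\,ds .
$$

This deterministic bound tends to zero. The functional therefore vanishes almost surely in the limit, which proves Eq. (12a).

For a stationary solution, draw $t_0$ uniformly from $[n,2n]$, independently of the paths, and let $n\to\infty$. The same argument applies. A further shift by $h$ changes the law by at most $2|h|/n$ in total variation, so every limit is stationary. ∎

## VII. Freezable chaos

Consider two networks with the same $J$ and the same initial state. Network A is always plastic. In network B, plasticity is halted at time $t_0$, which corresponds to the kernel

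$$
G^B(t,s)=\frac kp\,e^{-(\min(t,t_0)-s)/p}\,1_{s\le t_0},\qquad\kappa\le|k| .
$$

Neither $\mathcal J$ nor the matrix in Eq. (9) depends on the kernel. Equation (4) therefore holds for both networks on the same probability space. Write $\phi^\alpha(t)=\phi(y^\alpha(t))$ for $\alpha\in\{A,B\}$. The fields $\eta^\alpha=\mathcal J\phi^\alpha$ are jointly Gaussian, and Eq. (7) gives

$$
\mathbb E\,\eta^\alpha(t)\eta^\beta(s)=g^2C^{\alpha\beta}(t,s),\qquad C^{\alpha\beta}(t,s)=\mathbb E\,\phi^\alpha(t)\phi^\beta(s).
$$

By Lemma 1, $y^B=y^A$ up to time $t_0$. At later times,

$$
(1+\partial_t)y^B(t)=\eta^B(t)+\frac kp\int_0^{t_0}e^{-(t_0-s)/p}\,C^{AB}(s,t)\,\phi^A(s)\,ds .
$$

Now measure time in A from $t_0$ and time in B from $t_1$, with $t_0\to\infty$ and $t_1-t_0\to\infty$. Assume, as in [1], that the shifted functions $C^{AA}(t,s)$, $C^{AB}(t,s)$, and $C^{BB}(t,s)$ converge to $C(t-s)$, $Q(t)$, and $D(t-s)$, respectively.

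The constants in Eq. (8) do not depend on $t_0$, so the limit argument of Sec. VI applies to the pair. In every subsequential limit, A obeys Eqs. (12), and

$$
(1+\partial_t)y^B(t)=\eta^B(t)+\frac kp\int_0^\infty e^{-s/p}\,Q(-s)\,\phi^A(-s)\,ds .
$$

The fields are centered and jointly Gaussian, with

$$
\mathbb E\,\eta^A(t)\eta^B(s)=g^2Q(t),\qquad\mathbb E\,\eta^B(t)\eta^B(s)=g^2D(t-s),
$$

where $Q(t)=\mathbb E\,\phi^A(t)\phi^B(s)$ and $D(t-s)=\mathbb E\,\phi^B(t)\phi^B(s)$. This is the two-replica DMFT of Sec. VII of [1].

## VIII. Discussion

We proved the mean-field reduction by building the connectivity out of independent single-site samples. The dependence between $J$ and the activity is handled by the ordering in Eq. (6): each direction $\mathbf u_a$ is fixed before its Gaussian image is drawn. The discretization route requires an induction over time steps, a treatment of singular covariances, and a continuum limit of the self-consistent equations. Lemma 2 replaces all three. Plasticity adds only the term $3\kappa$ to a Lipschitz constant and a sampling error of order $N^{-1/2}$.

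The longer methods achieve things that this one does not. They allow the transpose of the matrix to act [6,8–11], and some give convergence rates [10,11] or cover non-Gaussian entries [6]. The DMFT of [1] requires none of these.

Stationarity remains an assumption in Secs. VI and VII, as it is in [1]; the theorem itself does not need it. We have not addressed the separate calculations in [1] of phase boundaries, Jacobian and Lyapunov spectra, and the number of fixed points.

## Appendix A: Extensions

Lemma 1 and its proof hold for a norm-continuous family $B(t)$, with $\|B\|$ replaced by $\sup_t\|B(t)\|$. This gives two extensions of Eq. (4).

1. *Varying gain.* In [1], chaotic states with $g<1$ are reached by lowering the gain over time. Replace $J$ and $\mathcal J$ by $\gamma(t)J$ and $\gamma(t)\mathcal J$, with $\gamma$ bounded and continuous. The field in Eq. (3a) becomes $\gamma(t)\eta(t)$, and Eq. (10) changes only in its constants.

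2. *Nonzero initial synapses.* Let $A_{ij}(0)=w(x_i(0),x_j(0))/N$, with $w$ bounded and measurable. Define $(\mathcal Af)(\omega)=\mathbb E'[w(\xi,\xi')f(\omega')]$, where $\mathbb E'$ averages over an independent copy $\omega'$. Replace $J$ and $\mathcal J$ by $J+e^{-t/p}A(0)$ and $\mathcal J+e^{-t/p}\mathcal A$. Both added operators have norm at most $\|w\|_\infty$. Conditioning on $\omega_i$ in the $i$th coordinate gives
$$
\mathbb E\|A(0)Sf-S\mathcal Af\|_N^2\le4\|w\|_\infty^2\|f\|^2/N,
$$
so the additional residual vanishes. Equation (3a) gains the decaying term $e^{-t/p}\mathcal A\phi(y(t))$, and Eqs. (12) are unchanged.

## Appendix B: Uniqueness

Let $(y',\eta')$ be any solution of Eqs. (3), with autocovariance $C'$. With $C'$ held fixed, Eq. (3a) is a scalar Lipschitz equation. Hence $y'=\Psi(y'(0),\eta')$ for a continuous solution map $\Psi$.

The variables $\phi(y'(t))$ span a separable Hilbert space, which embeds isometrically in $H$. We can therefore choose a path $v_0$ in $H$ with $(v_0(t),v_0(s))=C'(t,s)$. Define

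$$
y_n=\Psi(\xi,\mathcal Jv_{n-1}),\qquad v_n=\phi(y_n),\qquad n\ge1 .
$$

Inductively, $\mathcal Jv_{n-1}$ is independent of $\xi$ and has the law of $\eta'$, and we use its continuous version. Thus $(y_n,\mathcal Jv_{n-1})$ has the law of $(y',\eta')$, and again $(v_n(t),v_n(s))=C'(t,s)$.

It follows that $\dot y_n=V_0[y_n]+\mathcal J\phi(y_{n-1})$ in $H$ for $n\ge2$, where $V_0$ denotes $V_B$ with $B=0$. The solution of Sec. IV B obeys $\dot y=V_0[y]+\mathcal J\phi(y)$. For $d_n(t)=\sup_{s\le t}\|y_n(s)-y(s)\|$, Eq. (5) and Grönwall's inequality give

$$
d_n(t)\le g\,e^{(1+3\kappa)T}\int_0^td_{n-1}(s)\,ds,\qquad t\le T .
$$

Iterating shows that $d_n(T)\to0$. Hence $(y_n,\mathcal Jv_{n-1})\to(y,\eta)$ in $H$ at each time, and $(y',\eta')$ has the law of $(y,\eta)$. ∎
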